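# A Sharp Threshold for Reliable Facility Location from Few Samples under Bounded Facility Returns

Claude

*Autonomous unpublished manuscript*

We study how many observations are needed to design a facility network when demands and disruptions follow an arbitrary unknown joint distribution. Suppose that no facility saves more than $\kappa$ times its fixed cost in any scenario. In the capacitated problem, such a $\kappa$ can be read from the cost data. For $J$ candidate sites, we give an efficient one-pass algorithm that uses $O(\kappa\epsilon^{-2}\log(J\kappa/\epsilon))$ samples and has expected cost at most $(1+\epsilon)(1+\ln\kappa)$ times the optimum. For general transportation costs and every fixed $\kappa>1$, we prove that $1+\ln\kappa$ is an information-theoretic threshold: no method, whatever its running time, guarantees a smaller constant from $\operatorname{polylog}(J)$ samples. At those sample sizes, solving the sample average approximation exactly can lose a factor arbitrarily close to $1+\kappa/e$. We also show that capacities change the data needed for near-optimality. On bounded-degree networks with deterministic demands and bounded $\kappa$, $O(\epsilon^{-2})$ samples give a $(1+\epsilon)$-approximation when there are no capacities. With unit capacities, no bound of the form $\operatorname{poly}(1/\epsilon)J^{1-\gamma}$ with $\gamma>0$ is possible.

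*Key words:* facility location, supply chain disruption, sample complexity, locally decodable codes

## 1. Introduction

A firm that protects its supply network against disruptions usually has many sites to choose from and few observations to learn from. Severe events are infrequent, and old records lose relevance. In the case study of Shen et al. (2025), for example, each design for 49 sites is computed from twelve monthly observations.

The reliable facility location (RFL) problem selects sites so as to minimize fixed costs plus expected transportation and shortage costs. Its standard data-driven treatment is the sample average approximation (SAA). The classical guarantee for the SAA needs a sample size that is linear in the number $J$ of sites (Kleywegt et al. 2002).

Shen et al. (2025) aim for much more. They seek a method that allows arbitrary dependence among demands and disruptions, scales to large data sets, and performs well on small ones. Their probabilistic upper bound (PUB) estimator uses a conservatism parameter that depends only logarithmically on the network size. They do not bound the optimality gap of their design at a finite sample size, and they leave the capacitated problem open.

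In this paper, we determine how good a design can be learned from a logarithmic amount of data. The answer depends on the *return bound* $\kappa$, the largest ratio between what one facility saves in one scenario and what it costs. Our main results are as follows.

- **A finite sample guarantee:** With or without capacities, $O(\kappa\epsilon^{-2}\log(J\kappa/\epsilon))$ samples suffice for an expected cost within $(1+\epsilon)(1+\ln\kappa)$ of the optimum (Theorem 1). The algorithm reads each sample once.

- **A matching impossibility result:** For every fixed $\kappa>1$ and general transportation costs, no method guarantees a constant below $1+\ln\kappa$ from $\operatorname{polylog}(J)$ samples. The exact SAA cannot guarantee a constant below $1+\kappa/e$ (Theorem 2). No complexity assumption is used.

- **The statistical cost of capacities:** Without capacities, the SAA is near-optimal after logarithmically many samples if returns at peak demand and peak-to-mean demand ratios are bounded (Theorem 3). With capacities, a relative error of $1/\operatorname{polylog}(J)$ can require $J^{1-\gamma}$ samples for any fixed $\gamma>0$, even with bounded degrees and deterministic demands. On general networks with random demands, a fixed relative error can require $\exp((\ln J)^{1/3-o(1)})$ samples (Theorem 4).

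All our lower bounds are worst-case statements about large networks.

### 1.1. Related Literature

RFL models with a known distribution were developed by Snyder and Daskin (2005) and Cui et al. (2010). The work closest to ours is Shen et al. (2025). We adopt their data-driven setting, and Theorem 3 uses their representation of the operating cost by joint failure probabilities. Their logarithmic parameter comes from an inequality of Naaman (2021) for the Kolmogorov distance. We do not use that inequality, because it cannot hold when $\ln J\ll N\ll J$: any $N\le J$ points are at a constant Kolmogorov distance from the uniform law on $[0,1]^J$ (Hinrichs 2004).

General sample bounds for two-stage and integer problems grow with the number of decisions (Kleywegt et al. 2002, Charikar et al. 2005; see also Cheng et al. 2026). For convex problems this dependence can often be removed (Nemirovski et al. 2009, Liu and Tong 2024), though not always by the SAA (Feldman 2016). These results do not identify the approximation ratio attainable in a discrete problem from few samples.

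When the distribution is known, greedy methods give the factor $1+\ln\kappa$ (Jin et al. 2021), and logarithmic factors are computationally unavoidable for covering problems (Feige 1998). Our algorithm combines two known ideas. One is the exponentially weighted gradient of Filmus and Ward (2014) and Zhang et al. (2022). The other is the multiplicative update of Cesa-Bianchi et al. (2007). Harvey et al. (2020) give related regret bounds for online submodular maximization.

Our lower bounds build on the insight of Briët et al. (2017) that slow uniform convergence of smooth functions is tied to locally decodable codes. Their functions are abstract, and their conclusion concerns the error of the sample mean. We obtain facility location instances, bounds against every decision rule, and an exact constant. To do so, we combine Feige's partition systems with the private information retrieval scheme of Dvir and Gopi (2016), in a form close to that of Liu et al. (2017).

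### 1.2. Organization and Notation

Section 2 presents the model and Section 3 the algorithm. Section 4 establishes the threshold. Section 5 studies near-optimal designs, and Section 6 concludes. All proofs are in the appendix.

**Notation.** We write $a_+=\max\{a,0\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\mathbb F_p$ for the field with $p$ elements.

## 2. Data-Driven Reliable Facility Location Model

There are $I$ customers and $J$ sites. Site $j$ has fixed cost $f_j>0$ and capacity $U_j\in(0,\infty]$. Serving customer $i$ from site $j$ costs $d_{ij}\ge0$ per unit, and lost demand costs $\pi_i\ge0$ per unit. A state $\omega=(D,\xi)$ specifies demands $D_i\ge0$ and survival indicators $\xi_j\in\{0,1\}$. The operating cost of a set $X$ of open sites is

$$
\phi(X,\omega):=\min_{s\ge0}\Big\{\sum_{i,j}d_{ij}s_{ij}+\sum_i\pi_i\Big(D_i-\sum_js_{ij}\Big)\ \Big|\ \sum_js_{ij}\le D_i,\ \ \sum_is_{ij}\le U_j\xi_j\mathbb I\{j\in X\}\Big\},
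$$

with $\infty\cdot0=0$. Taking all $U_j=\infty$ gives the model of Shen et al. (2025).

The state has an unknown distribution with finite mean demands. Let $f(X)=\sum_{j\in X}f_j$ and $\Phi(X)=\mathbb E[\phi(X,\omega)]$. The RFL problem is

$$
z^\star:=\min_X\{Z(X):=f(X)+\Phi(X)\}.
$$

A *rule* maps the network and $N$ independent samples $\omega^1,\dots,\omega^N$ to a design $\widehat X$. It may be randomized and may use unlimited computation. Its *ratio* is $\mathbb E[Z(\widehat X)]/z^\star$. An *SAA rule* returns a minimizer of $f(X)+\widehat\Phi(X)$, where $\widehat\Phi(X)=N^{-1}\sum_n\phi(X,\omega^n)$.

### 2.1. Preliminaries

If a rare state can make a facility worth arbitrarily many times its cost, no fixed sample size will reveal it. We therefore bound this multiple.

**Definition 1 (Return Bound).** A number $\kappa\ge1$ is a return bound if, almost surely,

$$
\phi(\emptyset,\omega)-\phi(\{j\},\omega)\le\kappa f_j\quad\text{for all }j. \tag{1}
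$$

With finite capacities, any $\kappa\ge\max_{i,j}U_j(\pi_i-d_{ij})_+/f_j$ satisfies (1) under every distribution. We also use the following standard fact.

**Lemma 1 (Properties of $\phi$).** *For every $\omega$, the function $\phi(\cdot,\omega)$ is nonnegative, nonincreasing and supermodular.*

Write $\mu_j(R,\omega)=\phi(R,\omega)-\phi(R\cup\{j\},\omega)$. Lemma 1 and (1) give, for all sets $R$ and $X$,

$$
0\le\mu_j(R,\omega)\le\kappa f_j,\qquad \phi(R,\omega)-\phi(X,\omega)\le\sum_{j\in X}\mu_j(R,\omega)\le\kappa f(X). \tag{2}
$$

By (2), Hoeffding's inequality and a union bound over all designs, the SAA is $(1+\epsilon)$-optimal with high probability after $O(\kappa^2J/\epsilon^2)$ samples. This is the classical benchmark.

## 3. Solution Algorithm

The algorithm keeps an intensity $y_j\ge0$ for each site. Let $R(y)$ be the random design that contains each $j$ independently with probability $1-e^{-y_j}$. Given $\epsilon\in(0,1]$, set

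$$
\eta=\frac{\epsilon}{8\kappa},\qquad \alpha=\frac{\epsilon^2}{8J\kappa^2}.
$$

**Initialization.** Set $y^1=0$.

1. For $n=1,\dots,N$, draw $\theta$ uniformly from $[0,1]$ and draw $R$ from the law of $R(\theta y^n)$. For every $j$, set
$$
r_j^n=\kappa^{\theta-1}\mu_j(R,\omega^n)/f_j,\qquad y_j^{n+1}=y_j^n\big(1+\eta(r_j^n-1)\big)+\alpha r_j^n. \tag{3}
$$
2. Return $\widehat X=R(y^\nu)$, where $\nu$ is uniform on $\{1,\dots,N\}$.

The number $r_j^n\in[0,\kappa]$ is a discounted return of site $j$ on the current sample. The multiplicative term rewards sites whose return exceeds one. The additive term lets a site enter once it has been useful.

Each sample requires $J+1$ transportation problems. If $\nu$ is drawn in advance, only $O(J)$ numbers are carried from one sample to the next.

## 4. Performance Guarantees

### 4.1. Finite Sample Guarantee

**Theorem 1 (Logarithmically Many Samples Suffice).** *Let $\kappa$ be a return bound, let $\epsilon\in(0,1]$, and let $N\ge34\kappa\epsilon^{-2}\ln(16J\kappa^3/\epsilon^2)$. For every design $X$, the algorithm satisfies*

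$$
\mathbb E[Z(\widehat X)]\le(1+\epsilon)\big[(1+\ln\kappa)f(X)+\Phi(X)\big].
$$

*In particular, its ratio is at most $(1+\epsilon)(1+\ln\kappa)$.*

The proof uses only (1) and Lemma 1, so it covers every operating cost with those properties. It never estimates the costs of all designs. Instead, it bounds the excess cost by a sum with one term per site, and controls each term separately.

**Lemma 2 (Separable Bound).** *Fix $y\ge0$ and a state $\omega$ satisfying (1). Let $\bar r_j$ be the mean of the return in (3) computed at $(y,\omega)$. For every $X$,*

$$
\sum_jf_jy_j+\mathbb E[\phi(R(y),\omega)]\le(1+\ln\kappa)f(X)+\phi(X,\omega)+\sum_jf_j(1-\bar r_j)\big(y_j-\mathbb I\{j\in X\}\ln\kappa\big).
$$

**Lemma 3 (Regret of One Site).** *Let $r^1,\dots,r^N\in[0,\kappa]$ be arbitrary, and let $y^n$ follow the update in (3) from $y^1=0$. For every $c\in[0,\kappa]$,*

$$
\sum_n(1-r^n)(y^n-c)\le\frac\alpha\eta\sum_nr^n+c\Big[\kappa+4\eta\kappa N+\frac2\eta\ln\frac{2\kappa}\alpha\Big].
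$$

### 4.2. Optimality of the Guarantee

One might expect that the factor $1+\ln\kappa$ is only the price of a fast algorithm, and that exact optimization would remove it. Our main result shows that the data do not contain the information needed to remove it.

**Theorem 2 (Sharp Threshold).** *Fix $\kappa>1$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for infinitely many $J$, there are a network with $I\le J$ and unit fixed costs, and a finite family of distributions with return bound $\kappa$, with the following properties. Whenever*

$$
N\le\exp\Big(c\,\frac{(\ln\ln J)^2}{\ln\ln\ln J}\Big), \tag{4}
$$

*(i) every rule has ratio at least $1+\ln\kappa-\epsilon$ under some distribution in the family;*

*(ii) every SAA rule has ratio at least $1+\kappa/e-\epsilon$ under some distribution in the family.*

*Both statements hold without capacities, and also with $U_j=\kappa$ for all $j$.*

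The bound in (4) exceeds every fixed power of $\ln J$. Thus, for fixed $\kappa>1$, the infimum of the ratios that can be guaranteed from $\operatorname{polylog}(J)$ samples is exactly $1+\ln\kappa$.

In the construction, a site represents one symbol at one position of a codeword, and each scenario checks one entry of a hidden message. The codeword of the whole message serves every scenario with no overlap between facilities. On an entry that has not been sampled, any design overlaps nearly as much as a random one.

**Remark 1 (Variants).** The same instances have three further consequences.

(a) If the network may include facilities that are already built, Theorem 2 holds with deterministic demands and exactly one failed facility per scenario.

(b) For metric transportation costs and $\kappa=4.32$, no rule guarantees ratio $1.463$ in the range (4). The computational barrier of Guha and Khuller (1999) is thus also a statistical one.

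(c) The PUB estimator with parameter $\epsilon_N>0$ selects the same designs as the SAA on these instances, provided no scenario makes up more than a fraction $1-\epsilon_N$ of the sample.

## 5. Extension: Near-Optimal Designs and the Role of Capacities

In the instances of Theorem 2, a site serves different customers in different scenarios. Without capacities, the obstacle disappears if returns stay bounded when all customers are at peak demand together.

**Theorem 3 (Uncapacitated Networks).** *Let $U_j=\infty$ for all $j$, and let $\bar\kappa,\beta,\Delta\ge1$. Assume that:*

- *$D_i\le\bar D_i\le\beta\,\mathbb E[D_i]$ almost surely, for constants $\bar D_i>0$;*
- *$\sum_i\bar D_i(\pi_i-d_{ij})_+\le\bar\kappa f_j$ for all $j$;*
- *each customer $i$ has at most $\Delta$ sites with $d_{ij}<\pi_i$.*

*If $\epsilon\in(0,1)$ and $N\ge\bar\kappa\epsilon^{-2}\ln(e\beta\Delta)$, then every SAA rule has ratio at most $(1+\epsilon)/(1-\epsilon)$.*

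Disruptions may be arbitrarily correlated here. When $\bar\kappa$, $\beta$ and $\Delta$ are bounded, the sample size does not depend on the size of the network. No comparable result holds with capacities.

**Theorem 4 (Capacitated Networks).**

*(i) Fix $\gamma\in(0,1)$. For infinitely many $J$, there is a network with $I=O(J)$, unit capacities and deterministic unit demands that meets the three listed assumptions of Theorem 3 with $\beta=1$, $\Delta=5$ and $\bar\kappa=2^{12}$. On this network, every rule with $N\le J^{1-\gamma}$ has ratio at least $1+(\ln J)^{-2-1/\gamma}$ under some disruption distribution.*

*(ii) There are absolute constants $\epsilon_0,c>0$ with the following property. For infinitely many $J$, there is a network with $I\le J^3$, unit fixed costs, unit capacities and return bound $4$. On this network, every rule with $N\le\exp\big(c(\ln J/\ln\ln J)^{1/3}\big)$ has ratio at least $1+\epsilon_0$ under some demand distribution.*

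By part (i), the exponent of $J$ in the classical benchmark cannot be reduced by any rule whose sample size is polynomial in $1/\epsilon$. If the capacities are removed from the same networks, $O(\epsilon^{-2})$ samples suffice.

The reason is that capacities pass a shortage from one facility to the next. Whether a long chain of facilities loses demand can then depend on the parity of many separate decisions. Part (ii) takes a product of such chains, which turns the loss of one unit into the loss of a constant fraction of demand.

## 6. Conclusion

Under a return bound $\kappa$ and general transportation costs, the best ratio attainable from polylogarithmically many samples is $1+\ln\kappa$. A one-pass algorithm approaches it with or without capacities, while the exact SAA can be much worse. For near-optimal designs, capacities can raise the dependence on the network size from none to almost linear.

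Three questions remain open. First, the sample size needed to cross the threshold lies between the bound in (4) and $O(J)$. A recent preprint (arXiv:2612.15483) gives a much shorter two-server retrieval scheme, and we have not determined whether it fits our reduction. Second, we do not know the exact threshold for metric costs. Third, we do not know whether Theorem 4(ii) holds with a polynomial sample bound.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Only supermodularity needs an argument. Replace infinite capacities by $\sum_iD_i$, and let $x_j=\mathbb I\{j\in X\}$. Linear programming duality gives

$$
\phi(X,\omega)=\max_{p\ge0}\Big\{\sum_iD_i\min\big\{\pi_i,\min_j(d_{ij}+p_j)\big\}-\sum_jU_j\xi_jx_jp_j\Big\}.
$$

A minimum of increasing functions of separate coordinates is supermodular. Hence the maximand is supermodular in $(-x,p)$. Maximizing over $p$ preserves supermodularity (Topkis 1978). ∎

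### A.2. Proofs for Section 4.1

**Proof of Lemma 2.** Let $h(\theta)=\mathbb E[\phi(R(\theta y),\omega)]-\phi(X,\omega)$. Site $j$ is absent from $R(\theta y)$ with probability $e^{-\theta y_j}$, and $\mu_j$ vanishes when it is present. Differentiation and (2) therefore give

$$
h'(\theta)=-\sum_jy_j\mathbb E[\mu_j(R(\theta y),\omega)],\qquad h(\theta)\le\sum_{j\in X}\mathbb E[\mu_j(R(\theta y),\omega)],\qquad h(0)\le\kappa f(X).
$$

Consequently,

$$
h(1)-\frac{h(0)}\kappa=\int_0^1\kappa^{\theta-1}\big(h'(\theta)+h(\theta)\ln\kappa\big)\,d\theta\le-\sum_jf_jy_j\bar r_j+\ln\kappa\sum_{j\in X}f_j\bar r_j.
$$

Use $h(0)/\kappa\le f(X)$, add $\sum_jf_jy_j$ to both sides, and rearrange. ∎

**Proof of Lemma 3.** Write $y=y^{N+1}$. Summing the updates gives

$$
\sum_n(1-r^n)y^n=\frac\alpha\eta\sum_nr^n-\frac y\eta. \tag{5}
$$

We claim that

$$
\sum_n(r^n-1)\le\kappa+4\eta\kappa N+\frac2\eta\Big(\ln\frac y\alpha\Big)_+. \tag{6}
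$$

This is clear if all $r^n<1$. Otherwise, let $n_0$ be the first index with $r^{n_0}\ge1$. The terms up to $n_0$ sum to at most $\kappa$, and $y^{n_0+1}\ge\alpha$.

Let $S=\sum_{n>n_0}(r^n-1)$. We may assume $S>0$. We have $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and $(r-1)^2\le\kappa(r-1)+2\kappa$ for $r\in[0,\kappa]$. Hence

$$
\ln\frac y\alpha\ge\sum_{n>n_0}\ln\big(1+\eta(r^n-1)\big)\ge\eta(1-\eta\kappa)S-2\eta^2\kappa N.
$$

Since $\eta\kappa\le1/2$, this proves (6).

Finally, $(\ln(y/\alpha))_+\le\ln(2\kappa/\alpha)+y/(2\kappa)$. Add $c$ times (6) to (5). The coefficient of $y$ is $(c/\kappa-1)/\eta\le0$, so that term can be dropped. ∎

**Proof of Theorem 1.** The vector $y^n$ is independent of $\omega^n$, and $\mathbb E[f(R(y))]\le\sum_jf_jy_j$. Given $(y^n,\omega^n)$, the mean of $r_j^n$ is $\bar r_j$. Lemma 2 thus yields

$$
\mathbb E[Z(\widehat X)]\le(1+\ln\kappa)f(X)+\Phi(X)+\frac1N\,\mathbb E\sum_jf_j\sum_n(1-r_j^n)\big(y_j^n-\mathbb I\{j\in X\}\ln\kappa\big).
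$$

Apply Lemma 3 to each site with $c=\mathbb I\{j\in X\}\ln\kappa$. We have $\sum_jf_jr_j^n\le J\phi(\emptyset,\omega^n)$, and $\Phi(\emptyset)\le\kappa Z(X)$ by (2). So the first terms in Lemma 3 contribute at most $(\alpha/\eta)J\kappa Z(X)=\epsilon Z(X)$.

With $\Lambda=\ln(2\kappa/\alpha)=\ln(16J\kappa^3/\epsilon^2)$, the remaining terms contribute

$$
f(X)\ln\kappa\cdot\Big[\frac\epsilon2+\frac\kappa N+\frac{16\kappa\Lambda}{\epsilon N}\Big]\le f(X)\ln\kappa\cdot\Big[\frac\epsilon2+\frac{17\kappa\Lambda}{\epsilon N}\Big]\le\epsilon f(X)\ln\kappa.\qquad∎
$$

### A.3. Conventions for the Lower Bounds

In every construction, all penalties equal a common value $\pi$, and $d_{ij}\in\{0,\pi\}$. We call $i$ and $j$ *linked* if $d_{ij}=0$. The operating cost is $\pi$ times the *lost* demand, that is, the demand that cannot be served over links.

The distributions are indexed by a message $\sigma=(\sigma_m)$ with $M$ entries. Each sample depends on at most one entry, whose index $m$ is uniform. We draw $\sigma$ uniformly and condition on the samples, their indices and the randomness of the rule. The design is then fixed, while at least $M-N$ *unseen* entries are still uniform. A lower bound on the average over $\sigma$ implies the same bound for some $\sigma$.

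### A.4. Proofs for Section 4.2

The next lemma is a standard matching vector construction (Barrington et al. 1994, Grolmusz 2000). We include its short proof.

**Lemma 4.** *There is $c_1>0$ such that, for infinitely many $h$, there are $M$ pairs $(u_m,v_m)\in\mathbb F_2^h\times\mathbb F_3^h$ with $\exp(c_1(\ln h)^2/\ln\ln h)\le M\le2^h$ and the following properties. For every $m$, $\langle u_m,u_m\rangle=1$ and $\langle v_m,v_m\rangle=1$. For $l\ne m$, $\langle u_l,u_m\rangle=0$ or $\langle v_l,v_m\rangle=0$.*

**Proof.** Let $P$ be a large power of 2, let $Q$ be the power of 3 in $[P,3P)$, and let $w=PQ-1$. The indices are the $w$-subsets of a set of size $w^2$, so $w^w\le M\le2^{w^2}$. Let $u_m$ indicate the $(P-1)$-subsets of $m$, and let $v_m$ indicate its $(Q-1)$-subsets. Pad both with zeros to dimension $h=w^{2Q}$.

With $s=|l\cap m|$, the two inner products are $\binom s{P-1}\bmod2$ and $\binom s{Q-1}\bmod3$. By Lucas's theorem, they equal $\mathbb I\{P\text{ divides }s+1\}$ and $\mathbb I\{Q\text{ divides }s+1\}$. Both equal 1 exactly when $s=w$, that is, when $l=m$. Finally, $\ln h=\Theta(\sqrt w\ln w)$. ∎

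**Proof of Theorem 2.** Let $\delta=\epsilon/(3\kappa)$. Fix $q=2^t\ge1+1/\delta$ and a finite vector space $K$ over $\mathbb F_3$ with $|K|\ge q^2\ln^2(1/\delta)/\delta$. These choices depend only on $\kappa$ and $\epsilon$. Take the vectors of Lemma 4 with $h$ large.

*Step 1: The network.* A *position* is a tuple $a=(a_1,\dots,a_t)\in(\mathbb F_2^h)^t$. There are $k=2^{th}$ positions. The sites are the pairs $(a,y)$ with $y\in K^h$. Fixed costs and penalties are 1, and no site fails.

For an index $m$ and $b\in K^t$, define the following elements of $K$:

$$
\chi_m(a,b)=\sum_{s=1}^t(-1)^{\langle a_s,u_m\rangle}b_s,\qquad\lambda_{m,b}(a,y)=\langle y,v_m\rangle-\chi_m(a,b).
$$

We call $\lambda_{m,b}(a,y)$ the *label* of the site. The *$m$-block* of $a$ consists of the $q$ positions obtained by adding $u_m$ to any subset of the components of $a$. The $m$-blocks partition the positions.

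There is a customer $(m,b,B,\tau)$ for each pair $(m,b)$, each $m$-block $B$ and each function $\tau:K\to B$. It is linked to site $(a,y)$ exactly when $\tau(\lambda_{m,b}(a,y))=a$. In *scenario* $(m,b)$, each customer $(m,b,B,\tau)$ has demand $\kappa q/q^{|K|}$, and all other demands are zero.

In each scenario the total demand is $\kappa k$, and each site is linked to demand exactly $\kappa$. So $\kappa$ is a return bound, capacities $U_j=\kappa$ never restrict service, and

$$
f(X)+\phi(X,\omega)\ge|X|+\kappa(k-|X|)_+. \tag{7}
$$

For $\sigma\in(K^t)^M$, the distribution draws $m$ uniformly and presents scenario $(m,\sigma_m)$.

We have $J=k|K|^h$, so $\ln J=\Theta(h)$. Also $I=O(Mk)=O(2^hk)$, which is at most $J$ for large $h$. For a suitable $c$ and large $h$, condition (4) implies $N\le\delta M$.

*Step 2: The optimum is $k$.* At each position $a$, open the site with $y=\sum_l\chi_l(a,\sigma_l)\,v_l$. In scenario $(m,\sigma_m)$, its label is

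$$
\sum_{l\ne m}\chi_l(a,\sigma_l)\langle v_l,v_m\rangle.
$$

Every term with $\langle v_l,v_m\rangle\ne0$ has $\langle u_l,u_m\rangle=0$. Such a term does not change when $u_m$ is added to a component of $a$. Hence the open sites of an $m$-block $B$ share one label $\lambda$. Customer $(m,\sigma_m,B,\tau)$ is then linked to the open site at position $\tau(\lambda)$, and no demand is lost.

By (7), $z^\star=k$. Since $\kappa>1$, (7) also shows that every SAA minimizer opens exactly $k$ sites.

*Step 3: Unseen scenarios.* Fix any design $X$ and any $m$, and let $b$ be uniform. Consider an $m$-block with $n$ open sites. We claim that the expected fraction of its demand that is lost is at least

$$
e^{-n/(q-1)}-\delta. \tag{8}
$$

This is trivial if $n\ge q\ln(1/\delta)$, so assume otherwise. For distinct positions $a,a'$ in the block, $\langle u_m,u_m\rangle=1$ gives

$$
\chi_m(a,b)-\chi_m(a',b)=\sum_{s:\,a_s\ne a_s'}\pm2b_s,
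$$

which is uniform on $K$. Thus two sites at distinct positions have equal labels with probability $1/|K|$.

With probability at least $1-n^2/|K|\ge1-\delta$, no such pair of open sites has equal labels. In that case, each label present is associated with a single position. A uniform $\tau$ then avoids all links with probability at least $(1-1/q)^n\ge e^{-n/(q-1)}$. This proves (8).

Let $x=|X|/k$. The average of $n$ over the blocks is $qx$, and $q/(q-1)\le1+\delta$. By Jensen's inequality, the expected lost demand is at least

$$
\kappa k\big(e^{-(1+\delta)x}-\delta\big)\ge\kappa k\big(e^{-x}-2\delta\big).
$$

*Step 4: Conclusion.* At least a fraction $1-\delta$ of the entries is unseen. Conditionally on the data, with $x=|\widehat X|/k$, the expected cost is therefore at least

$$
kx+\kappa k(e^{-x}-3\delta)=k\big(x+\kappa e^{-x}-\epsilon\big).
$$

The minimum of $x+\kappa e^{-x}$ is $1+\ln\kappa$, which proves (i). An SAA rule has $x=1$, which proves (ii). ∎

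**Proof of Remark 1.** (a) Keep all demands permanently at their positive values. For each $(m,b)$, add an existing uncapacitated facility linked to exactly the customers of that scenario. Let scenario $(m,b)$ be the failure of this facility. The function $\phi$ is unchanged.

(b) Add $1/2$ to every $d_{ij}$ and $\pi_i$. Costs in $\{1/2,3/2\}$ extend to a metric, returns are unchanged, and every design costs $\kappa k/2$ more. The ratio is at least $1+(\ln\kappa-\epsilon)/(1+\kappa/2)$, which exceeds $1.463$ for $\kappa=4.32$ and small $\epsilon$.

(c) Each demand takes two values, one of which is zero. Under the stated condition, every upper integration limit in Definition 2 of Shen et al. (2025) is zero. By their Lemma 2, the PUB estimator is then $\widehat\Phi(X)$ plus a term that does not depend on $X$. ∎

### A.5. Proof of Theorem 3

For a set $T$ of sites, let $G_i(T)=\mathbb E[D_i\,\mathbb I\{\xi_j=0\text{ for all }j\in T\}]$, and let $\widehat G_i(T)$ be the corresponding sample mean. With $T_i(r)=\{j\in X:d_{ij}\le r\}$,

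$$
\Phi(X)=\sum_i\int_0^{\pi_i}G_i(T_i(r))\,dr,\qquad\int_0^{\pi_i}|T_i(r)|\,dr=\sum_{j\in X}(\pi_i-d_{ij})_+.
$$

The first identity also holds for $\widehat\Phi$ and $\widehat G_i$.

A random variable $Y\in[0,1]$ satisfies $\mathbb E[e^{-\epsilon Y}]\le1-(1-e^{-\epsilon})\mathbb E[Y]\le e^{-\epsilon(1-\epsilon)\mathbb E[Y]}$. Hence

$$
V_i(T):=\frac{\epsilon N}{\bar D_i}\big[(1-\epsilon)G_i(T)-\widehat G_i(T)\big]
$$

satisfies $\mathbb E[e^{V_i(T)}]\le1$. Let $W_i$ be the maximum of $V_i(T)-|T|\ln(\beta\Delta)$ over $T\subseteq\{j:d_{ij}<\pi_i\}$. By Jensen's inequality,

$$
\mathbb E[W_i]\le\ln\sum_T(\beta\Delta)^{-|T|}\le1/\beta.
$$

Integrate the inequality $V_i(T_i(r))\le W_i+|T_i(r)|\ln(\beta\Delta)$ over $r$, multiply by $\bar D_i/(\epsilon N)$, and sum over $i$. For all $X$ simultaneously, this gives

$$
(1-\epsilon)\Phi(X)\le\widehat\Phi(X)+\epsilon f(X)+W,\qquad W:=\frac1{\epsilon N}\sum_i\pi_i\bar D_iW_i.
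$$

Since $\bar\kappa$ is a return bound, $\mathbb E[W]\le\Phi(\emptyset)/(\epsilon N)\le\bar\kappa z^\star/(\epsilon N)\le\epsilon z^\star$. The expected optimal value of the SAA is at most $z^\star$. Therefore

$$
(1-\epsilon)\mathbb E[Z(\widehat X)]\le\mathbb E[f(\widehat X)+\widehat\Phi(\widehat X)]+\mathbb E[W]\le(1+\epsilon)z^\star.\qquad∎
$$

### A.6. Proof of Theorem 4

Both parts use Reed–Muller codes. Let $\mathbb F$ be a finite field of characteristic 2, and set $q=|\mathbb F|-1$ and $L=|\mathbb F|^n$. Let $H\subseteq\mathbb F$ satisfy $n(|H|-1)<q$. Messages are indexed by $H^n$, so $M=|H|^n$.

For $m\in H^n$, an *$m$-line* is an affine line through $m$ with $m$ removed. We list its points in a fixed order $a_1,\dots,a_q$. The $(L-1)/q$ such lines partition $\mathbb F^n\setminus\{m\}$.

**Lemma 5.** *For each $\sigma\in\mathbb F_2^{H^n}$, there is $g_\sigma:\mathbb F^n\to\mathbb F_2$ whose sum over every $m$-line equals $\sigma_m$, for all $m\in H^n$.*

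**Proof.** Interpolate $\sigma$ by a polynomial $p$ of total degree at most $n(|H|-1)$. Since $\sum_{\tau\in\mathbb F}\tau^d=0$ for $0\le d<q$, the sum of $p$ over any full line is zero. Compose $p$ with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes 1. ∎

**Proof of part (i).** Let $C=\lfloor1/\gamma\rfloor+1$ and let $n$ be a large power of 2. Take $|\mathbb F|=n^C$ and $|H|=n^{C-1}$, so that $M=L^{1-1/C}$.

*Step 1: The network.* Customers are the nodes of a graph, with unit demands and penalty 4. Sites are its edges, with unit capacities. Each edge is linked to its endpoints.

For each $a\in\mathbb F^n$, create a *switch* with entry nodes $a^0,a^1$ and exit nodes $\bar a^0,\bar a^1$. It has four *switch edges* of cost 1, joining each entry to each exit.

Join the $2L$ exits to the $2L$ entries by a Beneš network, whose edges we call *wires*. This graph has $\Theta(L\log L)$ nodes and edges, degree 2 at the terminals and degree 4 elsewhere. It realizes every bijection from exits to entries by node-disjoint paths (Beneš 1964, Leighton 1992).

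Add a loop at every node. Wires and loops cost $2^{-9}$. Then $I,J=\Theta(L\log L)$, $\Delta=5$ and $\bar\kappa=2^{12}$.

*Step 2: The distributions.* Fix $m$. For each $m$-line, join $\bar a_s^r$ to $a_{s+1}^r$ for all $s<q$ and $r\in\mathbb F_2$. Use wire paths that are all node-disjoint and depend only on $m$. The switches of a line and its connecting paths form a *chain*.

There are four types of state, each with probability $1/4$. One expected unit of lost demand in any type thus adds 1 to $Z$.

1. All switch edges fail. Each wire and loop survives independently with probability $1/2$.
2. Exactly the wires and the loops at entry nodes fail.
3. Exactly the wires and the loops at exit nodes fail.
4. An index $m$ is drawn uniformly. The survivors are the switch edges, the wires in chains, the loops at nodes outside chains, and in each chain the loops at $a_1^0$ and $\bar a_q^{\,\sigma_m+1}$.

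*Step 3: The cost of a design.* In type 1, with probability at least $2^{-9}$, a given wire or loop survives while all adjacent edges fail. Opening it therefore saves at least its cost. So we may assume that all wires and loops are open, and type 1 contributes a constant.

Call a switch *proper* if its open edges form a perfect matching. A proper switch joins $a^r$ to $\bar a^{r+y_a}$ for a bit $y_a$. The fixed costs of a switch, together with its losses in types 2 and 3, equal the number of its open edges plus the number of its nodes that they miss. This sum is 2 for a proper switch and at least 3 otherwise.

In type 4, a chain of proper switches consists of two disjoint paths. The path starting at $a_1^0$ ends at $\bar a_q^{\,Y}$, where $Y=\sum_sy_{a_s}$. If $Y=\sigma_m$, each path has one surviving loop and all its nodes are served. Otherwise, one path has no surviving loop and loses one unit.

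Let $X_\sigma$ be the design with proper switches and $y_a=g_\sigma(a)$. It loses nothing in type 4, and $Z(X_\sigma)=O(L\log L)$. For any design $X$, the difference $Z(X)-Z(X_\sigma)$ is at least the average over $m$ of the number of $m$-lines that contain an improper switch or have $Y\ne\sigma_m$.

*Step 4: Conclusion.* For large $n$, we have $N\le J^{1-\gamma}\le M/2$. For unseen $m$, each $m$-line is counted with probability at least $1/2$. The expected excess cost is therefore at least $(L-1)/(4q)$, and the ratio is at least $1+\Omega(1/(q\ln L))$. Since $q<n^C=o((\ln J)^C)$ and $C\le1+1/\gamma$, the claim follows. ∎

For part (ii), we use the direct product theorem of Dinur and Steurer (2014), as stated by Dinur and Golubev (2019, Theorem 2.5).

**Lemma 6 (Direct Product Test).** *There is an absolute constant $C_0$ with the following property. Let $S$ be finite and let $G:S^t\to\mathbb F_2^t$. Form $A\subseteq\{1,\dots,t\}$ by including each coordinate independently with probability $3/4$. Draw $x,x'\in S^t$ uniformly subject to $x_A=x'_A$. If $\mathbb P\{G(x)_A\ne G(x')_A\}\le\rho$, then there are $g_1,\dots,g_t:S\to\mathbb F_2$ with*

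$$
\mathbb P\{G(x)\ne(g_1(x_1),\dots,g_t(x_t))\}\le C_0\rho.
$$

**Proof of part (ii).** Let $H=\{0,1\}$, let $|\mathbb F|$ be the least power of 2 that is at least $n+2$, and let $t=16q^2$. Set $C_1=4C_0+2$ and $\theta=1/(1+2C_1)$. Take $n$ large.

*Step 1: The network.* A *slot* is a pair $p=(x,r)\in(\mathbb F^n)^t\times\mathbb F_2^t$. There are $k=(2L)^t$ slots. The sites are the pairs $(p,y)$ with $y\in\mathbb F_2^t$. Fixed costs and capacities are 1, the penalty is 4, and no site fails.

Each scenario below has its own customers, whose demands are zero in all other scenarios. Message entries $\sigma_m$ lie in $\mathbb F_2^t$.

- *The slot scenario* has probability $3/4$. Each slot has one unit-demand customer, linked to all sites of that slot.

- *Agreement scenarios* have total probability $(1-\theta)/4$. With probability $1/2$, let $A=\{1,\dots,t\}$; otherwise draw $A$ as in Lemma 6. Draw a uniform subset $T\subseteq A$, and a uniform slot $w$ whose $x$-part vanishes on $A$. For each slot $p$ and bit $z$, there is a customer with demand $1/2$. It is linked to the sites $(p,y)$ with $\sum_{s\in T}y_s=z$, and to the sites $(p+w,y)$ with $\sum_{s\in T}y_s=z+1$.

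- *Decoding scenarios* have total probability $\theta/4$. Draw $m$ uniformly and present scenario $(m,\sigma_m)$, which we define next.

Fix $m$ and $b\in\mathbb F_2^t$. The *nodes of coordinate $s$* are the triples $(\ell,i,z)$, where $\ell$ is an $m$-line, $0\le i\le q$ and $z\in\mathbb F_2$. We delete $(\ell,0,0)$ and $(\ell,q,b_s+1)$ for every $\ell$. If $x_s$ is the $i$th point of $\ell$, then site $(x,r,y)$ *touches* $(\ell,i-1,r_s)$ and $(\ell,i,r_s+y_s)$ in coordinate $s$.

Scenario $(m,b)$ has one unit-demand customer for each choice of a node in every coordinate. A customer is linked to the sites that touch it in all $t$ coordinates. There are $k'=(2L-2)^t\ge k/2$ such customers.

Altogether, $J=2^tk$ and $I\le k+2\cdot4^tk^2+M2^tk\le J^3$. Also $\ln J=\Theta(n^3\ln n)$. For a small enough $c$, the assumed bound on $N$ gives $N\le2^{n-1}=M/2$.

*Step 2: Product designs.* Given any $g_1,\dots,g_t:\mathbb F^n\to\mathbb F_2$, the *product design* opens in each slot $(x,r)$ the site with $y_s=g_s(x_s)$ for all $s$. It costs $k$ and loses nothing in the slot and agreement scenarios.

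Consider scenario $(m,b)$ and coordinate $s$. View each triple $(a,z,g_s(a))$ with $a\ne m$ as an edge between the two nodes it touches. On each $m$-line, these edges form two disjoint paths with $q$ edges each. There are two cases.

- If $g_s$ sums to $b_s$ on the line, each path has one deleted end. Its edges then match perfectly to its $q$ remaining nodes.
- Otherwise, one path has $q-1$ remaining nodes and the other has $q+1$.

Suppose each $g_s$ is the word given by Lemma 5 for the $s$th bits of the message. Then the first case always occurs in scenario $(m,\sigma_m)$, and the product of the matchings serves every customer. Hence $z^\star\le k$.

Now let the $g_s$ be arbitrary and let $b$ be uniform. Choosing one path per coordinate determines a group of $q^t$ open sites and $\prod_sn_s$ customers, where $n_s$ is the number of remaining nodes on the chosen path. No links join different groups. A group serves at most

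$$
\min\Big\{q^t,\prod_sn_s\Big\}\le\prod_s\sqrt{qn_s}
$$

units. The bits $b_s$ are independent, and on each line each case has probability $1/2$. Moreover, $\sqrt{1+u}+\sqrt{1-u}\le2-u^2/4$. The expected demand served is thus at most

$$
k'\Big(\frac12+\frac{\sqrt{1+1/q}+\sqrt{1-1/q}}4\Big)^t\le k'\Big(1-\frac1{16q^2}\Big)^t\le\frac{k'}e.
$$

So every product design loses at least $(1-1/e)k'\ge k/4$ units in expectation.

*Step 3: General designs.* Opening a site in an empty slot costs 1 and saves at least 3. Closing a surplus site in a slot saves 1 and raises $\Phi$ by at most $(1-\theta)+\theta=1$. We may therefore assume that the design opens exactly one site $(p,Y(p))$ in each slot $p$.

Let $\rho=\mathbb P\{Y(p)_A\ne Y(p+w)_A\}$, where $p$ is uniform. Such a disagreement changes the parity on $T$ with probability $1/2$, and then half a unit is lost. The expected loss in an agreement scenario is therefore $k\rho/4$.

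Write $\rho=(\rho_1+\rho_2)/2$, according to the two ways of choosing $A$. By averaging, there is $r^0$ such that $G(x):=Y(x,r^0)$ differs from $Y(x,r)$ on at most a fraction $\rho_1$ of the slots. Then $G$ fails the test of Lemma 6 with probability at most $\rho_2+2\rho_1\le4\rho$. Hence the design differs from some product design in at most $C_1\rho k$ slots.

Changing one slot changes the demand served by at most one unit. By Step 2, the expected loss on each unseen decoding scenario is at least $(k/4-C_1\rho k)_+$. At least half of the entries are unseen. Conditionally on the data, the expected cost is therefore at least

$$
k+(1-\theta)\frac{k\rho}4+\frac\theta2\Big(\frac k4-C_1\rho k\Big)=k\Big(1+\frac\theta8\Big).
$$

This proves the claim with $\epsilon_0=\theta/8$. ∎
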